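\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\dt}{\Delta t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Matching Quantum Query Bounds for the Long-Horizon Model Predictive Path Integral Update}
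\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With random-sign perturbations, the update of model predictive path integral (MPPI) control is a cost-weighted average of $m$ signs. Das and Tanaka computed it to accuracy $\eps$ with $O(m\log(m/\delta)/(\eps\sqrt a))$ quantum queries, where $a$ is the average weight and $\delta$ is the failure probability. Multivariate mean estimation lowers the leading factor $m$ to $\sqrt m$. We show that $O(\Lambda\log(2/\delta)/(\eps\sqrt a))$ calls to the same circuit suffice, for an explicit factor $\Lambda$ that is at most of order $\min\{\sqrt m,\sqrt{\log(1/a)}+\log(1/\eps)\log\log(1/\eps)\}$ for small $\eps$. We then prove that $\Lambda$ is optimal up to a universal constant, including its iterated logarithm. The lower bound is for black-box costs and $\delta=1/3$. It assumes $\eps\le10^{-3}$, $a\le1/2$, $\min\{m,\log(4/a)\}\le\eps^{-2}$, and at least $1/(a\eps^3)$ perturbation sequences.
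\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{M}{odel} predictive path integral (MPPI) control perturbs the inputs of a system at random and averages the perturbations with weights that decay exponentially in the trajectory cost~\cite{kappen05,williams18}. Each weight requires a simulation, so the method is expensive when the average weight $a$ is small because good trajectories are rare.

Das and Tanaka~\cite{dt26} turned one update into a \textit{quantum query problem} by using random signs as perturbations. For $m$ inputs, maximum-norm accuracy $\eps$, and failure probability $\delta$, their Theorem~1 uses $O(m\log(m/\delta)/(\eps\sqrt a))$ queries. Two improvements follow from general methods. Tang's refinement~\cite{tang25} of multivariate mean estimation~\cite{chj22} has maximum-norm error $\sqrt{\tr\Sigma}/n$ after $O(n\log(m/\delta))$ queries. The relevant covariance has $\tr\Sigma\le ma$, which gives $O(\sqrt m\log(m/\delta)/(\eps\sqrt a))$ queries. Alternatively, amplitude amplification~\cite{bhmt02} followed by sampling uses $O(\log(m/\delta)/(\eps^2\sqrt a))$. These are the best earlier bounds known to us, while the lower bound for approximate counting is only $\Omega(1/(\eps\sqrt a))$~\cite{nayakwu99}. This paper identifies the missing factor. With natural logarithms, it is
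\begin{equation}\label{eq:Lambda}
\Lambda:=\min\Bigl\{\sqrt m,\ \sqrt h+\ell\log\log\Bigl(16+\min\Bigl\{\frac m{\ell^2},\frac1\eps\Bigr\}\Bigr)\Bigr\},\qquad
h:=\log\frac4a,\quad \ell:=\log\frac4\eps .
\end{equation}

There are three obstacles. First, a random projection of the signs has size $\sqrt m$, and general estimators pay this factor. Differentiating numerically with respect to a bias on the signs avoids it, but the resulting bound contains $h$ instead of $\sqrt h$. We therefore separate the regions where the smoothed weight is unusually large. There, the weight is cheap to estimate to relative accuracy, and its logarithmic gradient can replace the signs. Second, all coordinates must be accurate at once, and a union bound is too costly. Third, a lower bound cannot choose the sampling distribution, since the signs are uniform and only their weights are unknown. We construct weights whose higher-order structure prevents an algorithm from isolating their linear part.

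Several of our tools come from earlier work. Reading a vector from the phases of its projections is Jordan's method~\cite{jordan05}, as used in~\cite{chj22}. Extracting a linear part by combining noise operators is the idea behind Pisier's inequality, and our test function in Lemma~\ref{lem:test} follows Bourgain's example for that inequality; see~\cite{iyer20} for both. We also use Ingham's window functions~\cite{ingham34}, amplification before an expensive step~\cite{ambainis12}, recording of queries~\cite{zhandry19,hm23}, and band-limited priors~\cite{gorecki20}. Jiang \emph{et al.}~\cite{jiang26} recently estimated gradients of multilinear extensions with a number of queries logarithmic in the dimension, for submodular functions and a different error measure. The paper makes three contributions.

\begin{itemize}
\item[\textbf{(C1)}] We compute the update with $O(\Lambda\log(2/\delta)/(\eps\sqrt a))$ calls to the circuit of~\cite{dt26}, which we also apply to biased signs. This holds for every cost function (Section~\ref{sec:upper}).
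\item[\textbf{(C2)}] We prove a matching lower bound for black-box costs and $\delta=1/3$, provided that $\eps\le10^{-3}$, $a\le1/2$, $\min\{m,h\}\le\eps^{-2}$, and there are at least $1/(a\eps^3)$ sign sequences (Section~\ref{sec:lower}).
\item[\textbf{(C3)}] Given the cost oracle and a bound $\chi$ on the relative second moment of the weights, we replace $1/\sqrt a$ by $\sqrt\chi$, up to logarithms of $\chi/\eps$ and without minimum finding (Section~\ref{sec:norm}).
\end{itemize}

\section{Path Integral Control}\label{sec:pic}

This section recalls the update of~\cite{dt26}. A \emph{sign sequence} is $z=(z_0,\ldots,z_{N-1})$ with $z_k\in\{\pm1\}^m$. There are $D:=2^{Nm}$ of them, and $\mu$ denotes their uniform distribution. From a fixed initial state $X_0$, each sequence determines a trajectory and a cost,
\begin{equation}
X_{k+1}=X_k+f(X_k)\dt+\sigma_s\sqrt{\dt}\,G(X_k)z_k,\qquad
S(z)=\phi(X_N)+\sum_{k=0}^{N-1}q(X_k)\dt,
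\end{equation}
where $q,\phi\ge0$. For a temperature $\lambda>0$, let
\begin{equation}\label{eq:update}
g(z):=e^{-S(z)/\lambda},\qquad a:=\E_\mu[g],\qquad u:=\frac{\E_\mu[g(z)z_0]}{a}\in[-1,1]^m .
\end{equation}
MPPI applies the input $\sigma_su/\sqrt{\dt}$, so it suffices to estimate $u$.

\begin{remark}
Every function $S\ge0$ arises in this way. Take linear dynamics that act as a shift register of dimension $Nm$, so that $X_N$ determines $z$, and choose $q=0$ and a suitable $\phi$. Our lower bounds range over all such costs. They do not exclude faster methods for particular systems.
\end{remark}

\section{Quantum Oracle Formulation}\label{sec:oracle}

This section describes the oracles of~\cite{dt26} and how we use them. Inverse and controlled calls count as queries, and other gates are not counted.

\emph{Cost oracle:} The circuit $O_S$ writes $S(z)$ into a second register.

\emph{State preparation:} The circuit $\calA$ consists of Hadamard gates on the sign register followed by
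\begin{equation}
\calW:=\sum_z|z\rangle\langle z|\otimes R_y\bigl(2\arcsin\sqrt{g(z)}\bigr),
\end{equation}
which sets an output qubit to $1$ with probability $g(z)$ and uses two calls to $O_S$. We rely on this form of the circuit, and not only on the state it prepares. Undoing the Hadamard gates gives $\calW$ from one call to $\calA$. The coordinate circuits $\calA_i$ of~\cite{dt26} are not needed.

\emph{Biased signs:} For $x\in[-1,1]^m$, a \emph{toss at $x$} prepares independent signs with $\E z_0=x$ and all later signs uniform, and then applies $\calW$. It costs one query and returns $1$ with probability
\begin{equation}
F(x):=\E_\mu\Bigl[g(z)\prod_{i=1}^m(1+x_iz_{0,i})\Bigr]\in[0,1].
\end{equation}
The function $F$ is multilinear, with $F(0)=a$ and $\nabla F(0)=au$.

The task is Problem~2 of~\cite{dt26} in normalized units.

\begin{problem}\label{prob}
For $\eps\in(0,1]$ and $\delta\in(0,1)$, find $\hat u$ such that $\|\hat u-u\|_\infty\le\eps$ with probability at least $1-\delta$.
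\end{problem}

\section{Main Results}\label{sec:results}

This section proves the upper bound, shows that it is optimal, and discusses normalization and rounding. The letters $c$ and $C$ denote positive universal constants that may change from line to line. For a set $T$ of coordinates, $v^T:=\prod_{i\in T}v_i$.

\subsection{Update estimation}\label{sec:upper}

We take the following facts from the literature.

\begin{lemma}\label{lem:known}
Consider a circuit that outputs $1$ with probability $p$.
(i)~$O(M)$ calls give $\hat p\in[0,1]$ with $|\hat p-p|\le2\pi\sqrt p/M+\pi^2/M^2$, with probability at least $8/\pi^2$~\cite[Thm.~12]{bhmt02}.
(ii)~If $p>0$, then with probability at least $1-\delta$, an algorithm that does not know $p$ finds it to relative error $\eps$ using $O(\log(2/\delta)/(\eps\sqrt p))$ calls~\cite{ar20}.
(iii)~If the circuit instead outputs a real variable $Z$, then $O(n)$ calls give $\E Z$ to within $\sqrt{\operatorname{Var}Z}/n$, with probability at least $2/3$~\cite[Thm.~1.1]{ko23}.
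\end{lemma}

We reduce failure probabilities by taking medians. We also use hypercontractivity~\cite[Ch.~9]{odonnell14}. If $B(v)=\sum_TB_Tv^T$ satisfies $B(0)=1$ and $0\le B\le e^h$ on $\{\pm1\}^m$, with $h\ge1$, then
\begin{equation}\label{eq:hyper}
\sum_Th^{-|T|}B_T^2\le\|B\|_{1+1/h}^2\le e^2,
\end{equation}
where the last step uses $\E B^{1+1/h}\le e\,\E B=e$. Taking $B=F/a$ gives $\|u\|_2^2\le e^2h$.

Changing $\eps$ or $a$ by a bounded factor changes $\Lambda$ by a bounded factor, so it suffices to reach error $3\eps$ for $\eps\le1/4$. The algorithm first uses Lemma~\ref{lem:known}(ii), with failure probability $\delta/2$, to find $\hat a\le1$ with $|\hat a-a|\le\eps a$. We condition on its success. In the rest of this subsection, the algorithm takes for $h$ the known value $\log(8/\hat a)$, which exceeds $\log(4/a)$ by at most $1$.

The algorithm then estimates $\ip yu$ in superposition over $y$. The next lemma supplies the amplitudes, using a finite version of Ingham's product~\cite{ingham34}.

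\begin{lemma}\label{lem:probe}
Let $s\ge16$, $J:=\lceil\log_2\log_2s\rceil$, and $K:=4J2^J$. There is a real, even unit vector $(\alpha(y))_{y\in\eps\Zset}$ such that
\begin{equation}\label{eq:compact}
\sum_y\alpha(y)e^{\ii y\vartheta/\eps}=0\quad\text{whenever }\operatorname{dist}(\vartheta,2\pi\Zset)\ge\eps .
\end{equation}
Moreover, if $y$ has distribution $\alpha^2$, $y':=y\ind\{|y|\le K\}$, and $y'':=y-y'$, then
\begin{equation}\label{eq:moments}
\E y^2\le C,\qquad \E(y'')^2\le C/s,\qquad \E\sinh^2(\rho y')\le1\quad\text{for }\rho:=c/J .
\end{equation}
\end{lemma}

\begin{proof}
With $\sinc y:=(\sin y)/y$, let $\alpha(y)$ be proportional to
\[
\sinc^2(y/4)P(y),\qquad P(y):=\prod_{j=1}^J\sinc^{2^j}\Bigl(\frac{y}{2^{j+1}J}\Bigr).
\]
This is the characteristic function of a sum $X$ of independent centered uniform variables whose half-widths add up to $1$. Thus~\eqref{eq:compact} is a multiple of the absolutely convergent Fourier series of the continuous density of $\eps X$, which vanishes outside $(-\eps,\eps)$.

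The characteristic function is at least $\cos1>1/2$ on $[-1,1]$, so $\alpha(y)^2\le C\eps P(y)^2/(1+y^4)$. If $|y|\ge4J2^j$, the $j$th factor gives $|P(y)|\le2^{-2^j}$. Hence $|P(y)|\le1/s$ for $|y|>K$, and $P(y)^2\le e^{1-|y|/(8J)}$ for $|y|\le K$. Summing over $\eps\Zset$ gives the first two bounds in~\eqref{eq:moments} and $\E e^{|y'|/(8J)}\le C$. By Jensen's inequality, $\E e^{2\rho|y'|}\le4$ for small $c$, which gives the third.
\end{proof}

Our estimators do expensive work only after a successful toss. A \emph{trial} is a circuit with two stages. The first makes one query and raises a flag with some probability $p$. If the flag is raised, the second makes $O(1/\sqrt a)$ queries and outputs a real number $Y$. Otherwise, $Y=0$.

\begin{lemma}\label{lem:trial}
For any trial and $n\ge1$, $O(n/\sqrt a)$ queries give $\E Y$ to within $\sqrt{(p+a)\E Y^2}/n$, except with probability $10^{-4}$.
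\end{lemma}

\begin{proof}
With probability $1/2$, run the trial. Otherwise, raise the flag with probability $\hat a/2$ and output $0$. This halves $\E Y$ and $\E Y^2$. The new flag probability $p_1=\sin^2\vartheta$ lies in $[\hat a/4,3/4]$ and is at most $p+a$.

Apply $j$ amplitude-amplification steps to the first stage, with $j$ uniform in $\{0,\ldots,M-1\}$ and $M:=\lceil2/\sqrt{\hat a}\rceil\ge1/\sin2\vartheta$. The state conditioned on the flag is unchanged, and the flag probability becomes~\cite{bbht98}
\[
p_2=\frac12-\frac{\sin4M\vartheta}{4M\sin2\vartheta}\ge\frac14 .
\]
Now run the second stage. The whole circuit costs $O(1/\sqrt a)$ queries, and its output $Z$ satisfies $\E Z^k=p_2\E Y^k/(2p_1)$ for $k=1,2$. Estimate $\E Z$ to within $c\sqrt{\E Z^2}/n$ by Lemma~\ref{lem:known}(iii), and $p_1$ and $p_2$ to relative error $c/n$ by Lemma~\ref{lem:known}(i). Each estimate costs $O(n/\sqrt a)$ queries. For small $c$, the resulting error in $\E Y=2p_1\E Z/p_2$ is at most $p_1\sqrt{\E Z^2}/n\le\sqrt{p_1\E Y^2}/n$.
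\end{proof}

Let $c_0$ be a small universal constant, to be fixed at the end. The constants $C$ below do not depend on it. Set
\begin{equation}\label{eq:params}
\gamma:=c_0\eps,\qquad s:=16+\min\Bigl\{\frac m{\ell^2},\frac h{\gamma^2}\Bigr\},\qquad t:=\frac\gamma{hK},\qquad\zeta:=\gamma^2t^2,\qquad b:=\frac{\hat a}{\zeta^4},
\end{equation}
with $J,K,\rho$ as in Lemma~\ref{lem:probe}. Since $K=O(\log^2s)$, we have $\log(1/\zeta)=O(\ell+\log h)$. From now on, $y=y'+y''$ is a vector of $m$ independent entries distributed as in that lemma. A family of trials indexed by $y$ \emph{represents} a function $r(y)$ \emph{at scale $V$} if
\begin{equation}\label{eq:represent}
\E_y\,p\le a,\qquad \E_y\E[Y^2\mid y]\le aV^2,\qquad \E_y\bigl|\E[Y\mid y]-r(y)\bigr|\le C\gamma a .
\end{equation}

We split $F$ at the level $b$. Let $x$ be uniform on $[-1,1]^m$, so that $\E_xF=a$ and $\E_x[Fx]=au/3$. Define
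\[
\omega(x):=\frac b{b+F(x)},\qquad \tau_i:=\frac{1-x_i^2}2,\qquad W:=\sum_iy_i'\tau_i\,\partial_i\log(b+F(x)).
\]
Integration by parts gives Stein's identity $\E_x[x_i\varphi]=\E_x[\tau_i\partial_i\varphi]$ for smooth $\varphi$. Since $\partial_i[(1-\omega)F]=(1+\omega)F\,\partial_i\log(b+F)$, we obtain
\begin{equation}\label{eq:split}
\frac a3\ip{y'}u=\E_x\bigl[\omega F\ip{y'}x\bigr]+\E_x\bigl[(1+\omega)FW\bigr]=:r_1(y)+r_2(y).
\end{equation}
In $r_1$, the weight $\omega F$ is at most $b$. In $r_2$, the variable $W$ will have size $\sqrt h$ instead of $\sqrt m$.

Both terms need values of $b+F$. For any $x$, $O(1/\sqrt a)$ queries give $\hat F\in[0,1]$ such that
\begin{equation}\label{eq:local}
|\hat F-F(x)|\le\zeta(b+F(x))\quad\text{except with probability }\zeta .
\end{equation}
Indeed, if $\zeta^2b\ge1$, take $\hat F=0$. Otherwise, take the median of $O(\log(1/\zeta))$ runs of Lemma~\ref{lem:known}(i) on the toss at $x$, with $M=\lceil2\pi/(\zeta\sqrt b)\rceil=O(\zeta/\sqrt a)$. Thus~\eqref{eq:local} fits into the second stage of a trial. We write $\hat\omega:=b/(b+\hat F)\in(0,1]$.

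\begin{lemma}\label{lem:flat}
The function $r_1$ can be represented at scale $O(J(\ell+\log h))$.
\end{lemma}

\begin{proof}
The multilinear function $\varphi(v):=\E_x[\omega F\prod_i(1+v_ix_i)]=\sum_T\varphi_Tv^T$ takes values in $[0,b]$ on the cube, so $\sum_T\varphi_T^2\le b^2$. The entire function
\[
\Phi(\theta):=\varphi\bigl(\sin(\theta y_1'),\ldots,\sin(\theta y_m')\bigr)
\]
has $\Phi'(0)=r_1(y)$. For complex $|\theta|\le\rho$, the variables $\sin(\theta y_i')$ are independent and centered, and their mean squared modulus is at most $1$ by~\eqref{eq:moments}. Orthogonality gives $\E_y|\Phi(\theta)|^2\le\sum_T\varphi_T^2\le b^2$. By Cauchy's formula, the $k$th Taylor coefficient of $\Phi$ has $L^2(y)$ norm at most $b\rho^{-k}$.

Riesz's interpolation formula~\cite{riesz14} writes the derivative at $0$ of any trigonometric polynomial of degree at most $n$ as a fixed combination of $2n$ of its values, with real coefficients of total absolute value $n$. Substituting $\theta=(\rho/2)\sin\vartheta$ gives real nodes $|\theta_j|\le\rho/2$ and weights $c_j$, with $V:=\sum_j|c_j|=2n/\rho$, that differentiate algebraic polynomials of degree at most $n$ exactly at $0$. Therefore,
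\begin{equation}\label{eq:interp}
\E_y\Bigl|\sum_jc_j\Phi(\theta_j)-\Phi'(0)\Bigr|\le Vb\sum_{k>n}2^{-k}=Vb\,2^{-n}.
\end{equation}
Take $n:=\lceil5\log_2(1/\zeta)\rceil$. Then $V=O(J(\ell+\log h))$, and~\eqref{eq:interp} is at most $V\zeta\hat a$.

The trial picks $j$ with probability $|c_j|/V$, draws $x$ with density $\prod_i(1+x_i\sin(\theta_jy_i'))$ relative to the uniform distribution, and uses a toss at $x$ as its flag. Its second stage outputs $V\sgn(c_j)\hat\omega$. Averaged over $y$, the point $x$ is uniform, which gives the first two conditions in~\eqref{eq:represent}. With $\omega$ in place of $\hat\omega$, the mean output would be $\sum_jc_j\Phi(\theta_j)$. By~\eqref{eq:local}, $\E|\hat\omega-\omega|\le C\zeta$ at every $x$. The average bias is thus at most $CV\zeta a$, and $V\zeta\le CK\sqrt\zeta\le C\gamma$.
\end{proof}

\begin{lemma}\label{lem:peak}
The function $r_2$ can be represented at scale $O(\sqrt h)$.
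\end{lemma}

\begin{proof}
Fix $x$ and write $\tau v:=(\tau_iv_i)_i$. Since $|x_i|+\tau_i\le1$, the multilinear function
\[
B(v):=\frac{b+F(x+\tau v)}{b+F(x)}
\]
satisfies $B(0)=1$ and $0\le B\le1+1/b\le e^h$ on $[-1,1]^m$. Also $W=\sum_iy_i'B_{\{i\}}$. Let $\sigma^2:=\E(y_1')^2\le C$ and $W_t:=(B(ty')-1)/t$. For small $c_0$, we have $ty'\in[-1,1]^m$ and $t^2\sigma^2h\le1$. Orthogonality and~\eqref{eq:hyper} give
\[
\E_yW^2\le e^2\sigma^2h,\qquad
\E_y(W_t-W)^2=\frac1{t^2}\sum_{|T|\ge2}(t^2\sigma^2)^{|T|}B_T^2\le e^2t^2\sigma^4h^2 .
\]
In particular, $\E_yW_t^2\le Ch$. The clipped quotient $\bar W:=(\min\{B(ty'),2\}-1)/t$ satisfies $|\bar W|\le\min\{|W_t|,1/t\}$ and $|\bar W-W_t|\le tW_t^2$. Hence
\begin{equation}\label{eq:score}
\E_y\bar W^2\le Ch,\qquad \E_y|\bar W-W|\le Cth\le C\gamma .
\end{equation}

The trial draws $x$ uniformly and uses a toss at $x$ as its flag, so $p=a$. Its second stage applies~\eqref{eq:local} at $x$ and at $x+t\tau y'$, and outputs the expression $(1+\omega)\bar W$ with these estimates substituted for $F$. The substitution changes the value by at most $C\zeta/t$ if both estimates succeed, and by at most $4/t$ always. Its mean squared effect is therefore at most $C\zeta/t^2=C\gamma^2$. This bound and~\eqref{eq:score} hold for every $x$. Averaging them with the weight $F(x)$ proves~\eqref{eq:represent}.
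\end{proof}

These lemmas give the query count for the whole update.

\begin{theorem}[Upper bound]\label{thm:upper}
For all $m,N\ge1$, $\eps\in(0,1]$, and $\delta\in(0,1)$, there is a quantum algorithm that needs no knowledge of $a$ and, for every cost function, with probability at least $1-\delta$ returns $\hat u$ with $\|\hat u-u\|_\infty\le\eps$ using
\begin{equation}\label{eq:upper}
O\Bigl(\frac{\Lambda}{\eps\sqrt a}\log\frac2\delta\Bigr)
\end{equation}
queries to $\calA$ and its inverse, where $\Lambda$ is given by~\eqref{eq:Lambda}.
\end{theorem}

\begin{proof}
\emph{Representing the projection.} For $w\in\{y,y''\}$, the \emph{direct trial} tosses at $0$ and, if the flag is raised, outputs $\ip w{z_0}$. It represents $a\ip wu$ without bias at scale $\sqrt{m\E w_1^2}$. If $\Lambda=\sqrt m$, we use only this trial, with $w=y$.

Otherwise, write $a\ip yu=3r_1+3r_2+a\ip{y''}u$ by~\eqref{eq:split}, and use Lemmas~\ref{lem:flat} and~\ref{lem:peak} for the first two terms. If $s=16+m/\ell^2$, the direct trial represents the last term at scale $C\sqrt{m/s}\le C\ell$. If $s=16+h/\gamma^2$, we omit that term, since $\E_y|\ip{y''}u|\le C\|u\|_2/\sqrt s\le C\gamma$. All scales are thus at most $V=O(\sqrt h+J(\ell+\log h))$. If $h\le1/\eps$, then $\log h\le\ell$ and $s=O(\eps^{-3})$, so $J$ is at most a constant times the iterated logarithm in~\eqref{eq:Lambda}. If $h>1/\eps$, then $J(\ell+\log h)=O(\log^2h)=O(\sqrt h)$. In every case, $V=O(\Lambda)$.

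\emph{Estimating the projection.} Apply Lemma~\ref{lem:trial} to each trial with $n=\lceil V/\gamma\rceil$, using $O(\Lambda/(\eps\sqrt a))$ queries. By Cauchy--Schwarz and~\eqref{eq:represent}, each error bound has mean at most $2\gamma a$ over $y$. Combine the results and divide by $\hat a$ to obtain an estimate $\hat r$ of $\ip y{u^\circ}$, where $u^\circ:=au/\hat a$. By Markov's inequality, $|\hat r-\ip y{u^\circ}|\le C\gamma$ except with probability $10^{-3}$ over $y$ and the measurements. Fix $c_0$ so that $C\gamma\le\eps/20$.

\emph{Reading the update.} Prepare $m$ registers in the state $\sum_y\alpha(y)|y\rangle$. Controlled on them, compute $\hat r$ with all measurements deferred, multiply by $e^{\ii\hat r/\eps}$, and undo the computation. Compare the result with
\[
\bigotimes_{i=1}^m\sum_{y_i}\alpha(y_i)e^{\ii y_iu_i^\circ/\eps}|y_i\rangle
\]
with cleared work registers. The squared distance between the two states is
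\[
\E\bigl|e^{\ii\hat r/\eps}-e^{\ii\ip y{u^\circ}/\eps}\bigr|^2\le20^{-2}+4\cdot10^{-3}<0.01 .
\]
On the ideal state, a Fourier measurement of register $i$ returns $\hat u_i\in(-\pi,\pi]$ with density $|\sum_y\alpha(y)e^{\ii y(u_i^\circ-\hat u_i)/\eps}|^2/(2\pi)$. Since $\|u^\circ\|_\infty\le4/3$, property~\eqref{eq:compact} gives $\|\hat u-u^\circ\|_\infty\le\eps$ with certainty. On the actual state, this holds with probability at least $0.99$. As $\|u^\circ-u\|_\infty\le2\eps$, the error is then at most $3\eps$. Except with probability $\delta/2$, more than half of $O(\log(2/\delta))$ runs succeed, and then their coordinatewise median does too.

Finally, all registers can be made finite. Truncate $y$ to a large range, round $x$ and the outputs to a fine grid, and use a discrete Fourier transform of large order. These changes have arbitrarily small effects, uniformly in $g$, and require no queries.
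\end{proof}

\begin{remark}
Replacing $z_0$ by $z$ throughout gives the updates for all $N$ time steps at once, with $Nm$ in place of $m$ in~\eqref{eq:Lambda}. Since $\Lambda=O(\sqrt h+\ell\log\ell)$, the query count has a bound that depends only on $a$, $\eps$, and $\delta$.
\end{remark}

\subsection{Lower bounds}\label{sec:lower}

We now show that each term of~\eqref{eq:Lambda} is necessary. In this subsection, the algorithm is promised that $a\in[a_0,3a_0]$, and $h$ and $\Lambda$ are evaluated at $a_0$. The auxiliary parameters of Section~\ref{sec:upper} are no longer in use.

\begin{assumption}\label{as:range}
The parameters satisfy $\eps\le10^{-3}$, $a_0\le1/2$, $\min\{m,h\}\le\eps^{-2}$, and $D\ge1/(a_0\eps^3)$.
\end{assumption}

The hard instances have two cost values. \emph{Marked} sequences have cost $0$, and the others have a fixed cost whose weight is at most $\eps a_0$. If the marked fraction lies in $[a_0,2a_0]$, then the promise holds and $\|u-\bar u\|_\infty\le\eps$, where $\bar u$ is the mean of $z_0$ over the marked sequences. A solution of Problem~\ref{prob} therefore gives $\bar u$ to within $2\eps$. A call to $O_S$, $\calA$, or $\calA_i$ can be simulated by a constant number of controlled \emph{phase queries}, which negate $|z\rangle$ when $z$ is marked. We consider an algorithm that makes $Q$ phase queries, measures only at the end, and succeeds with probability at least $2/3$.

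The first lemma accounts for the term $\sqrt h$.

\begin{lemma}\label{lem:rare}
Under Assumption~\ref{as:range}, $Q=\Omega\bigl(\sqrt{\min\{m,h\}}/(\eps\sqrt{a_0})\bigr)$.
\end{lemma}

\begin{proof}
Let $\beta:=10^{-3}$, and let $K\ge2$ be the power of two with $1/K\in[a_0,2a_0)$. Put $k:=\min\{m,\log_2K,\lfloor\beta^2/\eps^2\rfloor\}$, which is $\Omega(\min\{m,h\})$. Let $M$ be the power of two in $[\sqrt k/\eps,2\sqrt k/\eps)$, so that $MK\le D$. The first $\log_2K$ signs of a sequence label its \emph{cell}, and the next $\log_2M$ label its \emph{block}. In each block, independently mark one uniformly random cell. For $i\le k$, $\bar u_i$ is then the average of the $i$th signs of the $M$ chosen labels.

Store each chosen label in $\log_2K$ qubits, initially all in state $|+\rangle$, and let the operator $\calN$ count the blocks orthogonal to this initial state. Conditioned on its address, a query negates one basis state of one block. This reflection changes the projector onto the initial state by $\sqrt{1-(1-2/K)^2}\le2/\sqrt K$ in norm. The final state thus has $\langle\calN\rangle\le2Q/\sqrt K$.

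Suppose that $2Q/\sqrt K\le\beta M$. Let $\calN_i$ count the blocks whose $i$th qubit is $|-\rangle$ and whose other qubits are $|+\rangle$. Since $\sum_i\calN_i\le\calN$, some $i\le k$ has $\langle\calN_i\rangle\le\beta M/k$. Success in coordinate $i$ depends only on the output and on the computational-basis values of the $i$th qubits. We may therefore measure all other label qubits in the Hadamard basis. Call a block \emph{clean} if these outcomes are all $+$. By Markov's inequality, the number $n$ of clean blocks is at least $M/2$, except with probability $2\beta$. Measure also the output and the $i$th qubits of the other blocks. Given all outcomes, let $\nu$ be the expected number of $|-\rangle$ states among the remaining $n$ qubits. Then $\E\nu=\langle\calN_i\rangle$.

Let $p_w$ be the conditional probability that these $n$ qubits have Hamming weight $w\in\Zset$. The sum of their Pauli-$X$ operators has expectation $n-2\nu$. Its block between weights $w$ and $w+1$ has norm $\sqrt{(w+1)(n-w)}\le(n+1)/2$. Hence $n-2\nu\le(n+1)\sum_w\sqrt{p_wp_{w+1}}$, and Cauchy--Schwarz gives
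\[
\max_wp_w\le\frac12\sum_w|p_w-p_{w+1}|\le\Bigl(2-2\sum_w\sqrt{p_wp_{w+1}}\Bigr)^{1/2}\le\sqrt{\frac{4\nu+2}{n+1}} .
\]
The output is correct for at most $2\eps M+1\le5\sqrt k$ values of $w$. By Jensen's inequality and $k/M\le\beta$, the success probability is at most $2\beta+5\sqrt{8\beta+4k/M}<0.6$. This is a contradiction, so $Q>\beta M\sqrt K/2$.
\end{proof}

The remaining term needs two analytic facts. For $y\in\Rset^k$, let $y_n^*$ be the $n$th largest of $|y_1|,\ldots,|y_k|$. For $d:\{\pm1\}^k\to\Rset$, let $\|d\|_1:=\sum_w|d(w)|$ and $d_T:=\sum_wd(w)w^T$. The first fact limits the linear coefficients of $d$ when its higher coefficients are small.

\begin{lemma}\label{lem:test}
Let $\|d\|_1\le1$ and $L\ge1$. Suppose that, for each $2\le j\le k$, the average of $d_T^2$ over $|T|=j$ is at most $e^{-2L}$. Then $y:=(d_{\{i\}})_{i\le k}$ satisfies $y_n^*\le16\log(ek/n)/L$ for $L^2\le n\le k$.
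\end{lemma}

\begin{proof}
Let $I$ index the $n$ entries of $y$ of largest absolute value, and put $B:=L/(4\log(ek/n))\le\sqrt n$. The function
\[
P(w):=\prod_{i\in I}\bigl(1+\ii B\sgn(y_i)w_i/n\bigr)
\]
has modulus at most $e^{B^2/(2n)}\le2$. Expand the imaginary part of $\sum_wd(w)P(w)$ by degree. Degree zero contributes nothing, and degree one contributes at least $By_n^*$. Since $\binom kj/\binom nj\le(ek/n)^j$, Cauchy--Schwarz bounds the absolute contribution of degree $j\ge2$ by
\[
\frac{B^j}{j!}\min\bigl\{1,\,e^{-L}(ek/n)^{j/2}\bigr\}.
\]
The terms with $j\le6B$ sum to at most $e^{B-L}(ek/n)^{3B}\le1$. Those with $j>6B$ sum to at most $\sum_{j\ge1}(e/6)^j\le1$. Thus $By_n^*\le4$.
\end{proof}

The second fact is an uncertainty principle for such frequency vectors. Its one-dimensional step is the classical logarithmic-integral argument of Paley and Wiener~\cite{koosis88}.

\begin{lemma}\label{lem:uncertainty}
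Let $k\ge s\ge s_0:=\exp(e^{22})$, let $r:=(\log\log s)/22$, and define
\[
\Gamma:=\{y\in\Rset^k:\ y_n^*\le r\log(ek/n)\text{ for }k/s\le n\le k\}.
\]
If the Fourier transform of a vector-valued $\Psi\in L^2(\Rset^k)$ is supported in a translate of $\Gamma$, then every translate of $[-1,1]^k$ carries at most a fraction $e^{-5}$ of $\int\|\Psi\|^2$.
\end{lemma}

\begin{proof}
We may assume that $\Psi$ is scalar and that both translations are zero. Let $U(y):=\min\{e^{|y|/(2r)},s\}$ for $y\in\Rset$. On $\Gamma$,
\begin{equation}\label{eq:potential}
\sum_iU(y_i)\le\frac ks\,s+\sum_{n\le k}\sqrt{ek/n}\le5k .
\end{equation}

Let $\psi\in L^2(\Rset)$ be a unit vector supported in $[-1,1]$, with transform $\widehat\psi(y)=(2\pi)^{-1/2}\int\psi(x)e^{-\ii xy}dx$. The function $R(y):=e^{\ii y}\widehat\psi(y)$ is bounded and analytic in the upper half-plane. With the Poisson kernel $P(y):=1/(\pi(1+y^2))$, subharmonicity and Jensen's inequality give, for real $y$,
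\[
|R(y+\ii)|^2\le\exp\bigl((P*\log|\widehat\psi|^2)(y)\bigr)\le e^{-(P*\log U)(y)}\,\bigl(P*(U|\widehat\psi|^2)\bigr)(y).
\]
Since $P$ decreases and $U$ does not decrease with $|y|$, the convolution $P*\log U$ is smallest at $0$. As $r\ge1$, its value there is at least
\[
\frac1{\pi r}\int_0^{2r\log s}\frac{y\,dy}{1+y^2}\ge\frac{\log\log s}{\pi r}>7 .
\]
By Plancherel's theorem, $\int|R(y+\ii)|^2dy=\int|\psi(x)|^2e^{-2(1-x)}dx\ge e^{-4}$. Integrating over $y$ therefore yields $\int U|\widehat\psi|^2\ge e^3>20$.

Let $\Pi$ restrict a function to $[-1,1]$, and let $E$ be the Fourier multiplier $e^{-U/s}\le1-U/(2s)$. The last bound gives $\|\Pi E\Pi\|\le1-10/s$. By~\eqref{eq:potential}, the projector $\Pi_\Gamma$ onto frequencies in $\Gamma$ satisfies $\Pi_\Gamma\preceq e^{5k/s}E^{\otimes k}$. Hence $\|\Pi^{\otimes k}\Pi_\Gamma\|^2\le e^{5k/s}(1-10/s)^k\le e^{-5}$.
\end{proof}

We can now match Theorem~\ref{thm:upper}.

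\begin{theorem}[Quantum query complexity]\label{thm:lower}
Suppose Assumption~\ref{as:range} holds. Over all cost functions with $a\in[a_0,3a_0]$, the worst-case quantum query complexity of Problem~\ref{prob} with $\delta=1/3$ is
\begin{equation}
\Theta\Bigl(\frac{\Lambda}{\eps\sqrt{a_0}}\Bigr),
\end{equation}
with universal constants. This holds for access to $\calA$ alone and for access to $O_S$.
\end{theorem}

\begin{proof}
For the upper bound, stop the algorithm of Theorem~\ref{thm:upper} when it exceeds its budget. For the lower bound, note that $\Lambda\le\sqrt{\min\{m,h\}}+\Lambda'$, where $\Lambda'$ is~\eqref{eq:Lambda} without the term $\sqrt h$. By Lemma~\ref{lem:rare}, it remains to prove $Q=\Omega(\Lambda'/(\eps\sqrt{a_0}))$. That lemma also covers bounded $\Lambda'$, so we may assume that $m\ge s_0$ and that $\eps$ is below a universal constant. The symbol $o(1)$ refers to $\eps\to0$, uniformly in the other parameters. Set
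\[
\zeta:=\eps^{1/20},\qquad k:=\min\{m,\lfloor1/\zeta\rfloor\},\qquad L:=\min\bigl\{\log(1/\zeta),\sqrt{k/s_0}\bigr\},\qquad s:=k/L^2 .
\]
Then $L\ge1$ and $k\ge s\ge s_0$. Take $r$ and $\Gamma$ from Lemma~\ref{lem:uncertainty}. If $L=\sqrt{k/s_0}$, then $k\le s_0\log^2(1/\zeta)<\lfloor1/\zeta\rfloor$, so $k=m$ and $L=\Omega(\sqrt m)$. Otherwise, $L=\Theta(\ell)$ and $s\ge\min\{m/\ell^2,\eps^{-1/40}\}$. In both cases, $Lr=\Omega(\Lambda')$.

\emph{A small family of monomials.} For each $2\le j\le k$, choose a list of $\lceil16k/\zeta^4\rceil$ subsets of $\{1,\ldots,k\}$ of size $j$ with the following property: for every $w\in\{\pm1\}^k$, the average of $w^T$ over the list is within $\zeta^2/2$ of its average over all sets of size $j$. A random list works with positive probability, by Hoeffding's inequality and a union bound. Since $d_T^2=\sum_{w,w'}d(w)d(w')(ww')^T$, we obtain
\begin{equation}\label{eq:listed}
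\|d\|_1\le1\ \text{ and }\ |d_T|\le\zeta/2\text{ for all listed }T\quad\Longrightarrow\quad\text{Lemma~\ref{lem:test} applies to }d .
\end{equation}
Let $\calT$ consist of the listed sets and the $k$ singletons, so that $|\calT|=O(\zeta^{-6})$.

\emph{The random instance.} Let $\beta:=\eps^{3/4}$. By dilating a fixed Schwartz function, choose a unit vector $\varphi\in L^2(\Rset)$ with Fourier support in $[-1/\beta,1/\beta]$ and $\int\theta^2|\varphi(\theta)|^2d\theta=O(\beta^2)$. Draw $\theta_T$, $T\in\calT$, independently with density $|\varphi|^2$, and let $H(w):=\sum_T\theta_Tw^T$. Since $\E\sum_T\theta_T^2=O(\eps^{6/5})$, we have $\sum_T\theta_T^2\le\eps$ with probability $1-o(1)$. Define $\alpha\in(0,\pi/3]$ by $\sin^2\alpha=3a_0/2$. Mark each sequence independently with probability $\sin^2(\alpha+\alpha H(w))$, where $w$ denotes its first $k$ signs.

This probability differs from $\sin^2\alpha+\alpha H(w)\sin2\alpha$ by at most $\alpha^2H(w)^2$. Fix $\theta$ with $\sum_T\theta_T^2\le\eps$. The marked fraction then has mean $\sin^2\alpha+O(\eps a_0)$, and $\E_\mu[z_{0,i}\ind\{z\text{ marked}\}]$ has mean $\alpha\theta_{\{i\}}\sin2\alpha+O(\eps a_0)$ for $i\le k$. Each has variance $O(a_0/D)=O(a_0^2\eps^3)$. By Chebyshev's inequality, all $k+1$ quantities are within $\eps a_0$ of their means, except with probability $O(k\eps)=o(1)$. In that event, the marked fraction lies in $[a_0,2a_0]$ and
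\[
\bar u_i=(2\alpha\cot\alpha)\,\theta_{\{i\}}+O(\eps),\qquad 2\alpha\cot\alpha\ge1 .
\]
Consequently, with probability at least $1/2$, the output determines all $\theta_{\{i\}}$ to within $C_1\eps$, for a universal constant $C_1$.

\emph{Frequencies of the final state.} Put $A:=Lr/(17C_1\eps)$ and suppose that $4\alpha Q\le A$. Store the mark of each sequence in a qubit in state $R_y(2\alpha+2\alpha H(w))|0\rangle$. A query applies Pauli-$Z$ to the addressed qubit. Undo these rotations at the end, which does not affect the output. In the rotated frame, the initial state is independent of $\theta$, and each query is a combination of $1$ and the functions $e^{\pm2\ii\alpha H(w)}$ with operator coefficients independent of $\theta$. The final state is therefore a finite sum
\[
\psi(\theta)=\sum_d\exp\Bigl(\ii\sum_{T\in\calT}\theta_Td_T\Bigr)\psi_d,\qquad \|d\|_1\le2\alpha Q\le A/2 .
\]
Let $\Psi(\theta):=\psi(\theta)\prod_T\varphi(\theta_T)$. If $\Pi_o$ projects onto the output $o$, the joint density of $\theta$ and $o$ is $\|\Pi_o\Psi(\theta)\|^2$.

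Take the Fourier transform of $\Psi$ in the variables indexed by listed sets, and fix their frequencies $\xi$. This leaves a function $\Psi_\xi$ of the $k$ singleton variables. A term $d$ contributes to it only if $|d_T-\xi_T|\le1/\beta$ for all listed $T$. For two contributing terms $d$ and $d'$, the function $(d-d')/A$ satisfies the conditions in~\eqref{eq:listed}, because $2/(\beta A)=O(\eps^{1/4})$ is at most $\zeta/2$. The factors $\varphi(\theta_{\{i\}})$ shift each remaining frequency by at most $1/\beta\le A/L$. Fix one contributing $d'$. By Lemma~\ref{lem:test}, every frequency of $\Psi_\xi$ has the form $(d'_{\{i\}})_i+y$, where
\[
y_n^*\le\frac{17A}{L}\log\frac{ek}n=\frac r{C_1\eps}\log\frac{ek}n\qquad\text{for }n\ge L^2=k/s .
\]

After rescaling by $C_1\eps$, Lemma~\ref{lem:uncertainty} applies to each $\Pi_o\Psi_\xi$. The cube on which the output $o$ is correct thus carries at most a fraction $e^{-5}$ of its squared norm. Summing over $o$ and integrating over $\xi$, Plancherel's theorem bounds the success probability by $e^{-5}<1/2$. This contradiction gives $Q>A/(4\alpha)=\Omega(\Lambda'/(\eps\sqrt{a_0}))$.
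\end{proof}

\begin{remark}
For fixed $a_0\le1/2$, small $\eps$, and a long horizon, the complexity has three regimes. It is $\Theta(\sqrt m/\eps)$ for $m\le\ell^2$, then grows only as an iterated logarithm of $m/\ell^2$, and is $\Theta(\ell\log\ell/\eps)$ for $m\ge1/\eps$. Some restriction like the last two in Assumption~\ref{as:range} is unavoidable. Amplification followed by sampling beats~\eqref{eq:upper} when $m$ and $h$ grow together at fixed $\eps$, and $D$ calls to $O_S$ always suffice.
\end{remark}

\subsection{Normalization and precision}\label{sec:norm}

Adding a constant to the cost changes $a$ but not $u$. In~\cite{dt26}, minimum finding with $O(\sqrt D\log(1/\delta))$ extra queries replaces $a$ by $a':=a/\max_zg(z)$. The same preprocessing can precede Theorem~\ref{thm:upper}. It can also be avoided if the relative second moment of the weights has a known bound.

\begin{corollary}\label{cor:ess}
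Given $O_S$ and a number $\chi\ge\E_\mu[g^2]/a^2$, Problem~\ref{prob} can be solved, for every $m$ and $N$, with
\[
O\Bigl(\frac{\sqrt\chi}{\eps}\,\log\frac{4\chi}\eps\,\log\log\frac{16\chi}\eps\,\log\frac2\delta\Bigr)
\]
queries.
\end{corollary}

\begin{proof}
We use the notation of Section~\ref{sec:upper}. Lemma~\ref{lem:known}(iii) gives $\hat a$ with $O(\sqrt\chi\log(2/\delta)/\eps)$ queries. Take $s=16+\chi/\gamma^2$. Parseval's identity gives $\|u\|_2^2\le\chi$, so the term $\ip{y''}u$ can be omitted. Repeat the derivation of~\eqref{eq:interp} with $\varphi=F$. Now $\Phi'(0)=a\ip{y'}u$, and $b$ is replaced by $a\sqrt\chi$. The error is at most $\gamma a$ for some $n=O(\log(4\chi/\eps))$.

Pick $j$ with probability $|c_j|/V$, draw $z$ as in a toss at $(\sin(\theta_jy_i'))_i$, and output $V\sgn(c_j)g(z)$. This uses one query and has mean $\sum_jc_j\Phi(\theta_j)$. Averaged over $y$, its second moment is at most $V^2\chi a^2$. Lemma~\ref{lem:known}(iii) with $O(V\sqrt\chi/\gamma)$ calls can therefore replace Lemma~\ref{lem:trial}. The rest of the proof of Theorem~\ref{thm:upper} is unchanged, and $V=O(Jn)$.
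\end{proof}

The ratio $\E_\mu[g^2]/a^2$ is invariant under cost shifts and never exceeds $1/a'$. It can be far smaller. If one sequence has weight $1$ and the others have weight $D^{-1/2}$, it is at most $2$, whereas $1/a'\ge\sqrt D/2$.

\begin{remark}
Theorem~\ref{thm:upper} needs no more arithmetic precision in the oracle than~\cite[Thm.~1]{dt26}. Its proof applies to any weights in $[0,1]$ with positive mean, and hence to the rounded weights encoded by an implemented circuit. Suppose, as in~\cite[Assumption~2]{dt26}, that rounding changes $a$ and each $\E_\mu[g\ind\{z_{0,i}=1\}]$ by at most $\eta a$, with $\eta\le\eps/(2\kappa+1)$ for a constant $\kappa\ge5$. Then each $u_i$ changes by at most $4\eta/(1-\eta)\le2\eps/\kappa$. Running our algorithm at accuracy $2\eps/\kappa$ meets the error bound $4\eps/(\kappa-1)$ of that theorem with the query count~\eqref{eq:upper}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

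The MPPI update with random signs can be computed with $O(\Lambda\log(2/\delta)/(\eps\sqrt a))$ quantum queries. For black-box costs, $\delta=1/3$, and the range in Assumption~\ref{as:range}, no algorithm improves on this by more than a constant factor. The results concern oracle calls only. We have not optimized the constants or counted the other gates, so we make no claim about a practical crossover with classical sampling. The optimal dependence on $\delta$ and the complexity outside Assumption~\ref{as:range}, in particular for short horizons, are not settled here.

\end{document}
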